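# A short proof that value-of-information scheduling is optimal over an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hirche state that a stationary rule based on the value of information (VoI) minimizes the long-run sum of regulation and communication costs in networked LQG control. This article gives a short, self-contained proof. As in their analysis, the controller is certainty equivalent, the remote estimator is linear, and the Kalman error covariance converges. The innovation covariance must be nonsingular unless the filter is in steady state. The proof rests on one estimate: the oscillation of the finite-horizon value functions is bounded uniformly in the horizon. It uses no discounting, equicontinuity or existence theorem for Markov decision processes. When the innovation contributes to the one-step cost, the same estimate gives geometric convergence of value iteration and ergodicity of the error. We also show that the further claim of an optimal quadratic threshold is false for the diagonal plant simulated by Wang and Hirche.

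## I. Introduction

A sensor that pays for every packet has to weigh that price against the loss of control quality caused by silence. For a linear Gaussian plant, this tradeoff is a Markov decision process (MDP) whose state is the mismatch between the sensor's estimate and the controller's. The main theorem of Wang and Hirche [1, Theorem 1] says that the long-run cost is minimized by transmitting exactly when a fixed function of the mismatch, the VoI, is nonnegative. It also gives the minimum cost.

The difficulty lies in solving the average-cost Bellman equation, since both the state space and the stage cost are unbounded. An upper bound on the differential cost is easy, because one packet resets the mismatch. The work is in the lower bound.

### A. Related works

Xu and Hespanha [2] solved the average-cost problem under a restriction that bounds the error region and the stage cost. The finite-horizon VoI is developed in [3], [4]. Threshold rules for scalar sources are obtained in [5], [6], and a scalar control problem is treated in [7]. The average-cost results of [6], and of recent work on fading channels [8], are limits of discounted problems. In continuous time, [9] starts from a bounded solution of the Bellman equation, which is explicit for integrators, and finds nonconvex triggering boundaries numerically.

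The proof in [1] also lets a discount factor tend to one. It checks six hypotheses of the general theory [10], including equicontinuity, and extracts a limit by Ascoli's theorem. That route needs bounds on the differential costs that are uniform in the discount factor, whereas the bounds exhibited in [1] depend on it. Lemma 3 below supplies a uniform bound directly for the undiscounted problem.

Several of our tools are borrowed. Lemma 1 is the usual completion of squares [3], [11], and Lemma 2 is an elementary case of Anderson's inequality [12]. The passage from a bounded orbit to a solution follows an idea from nonlinear Perron–Frobenius theory [13]. The span contraction in Section III-B is a standard device [14], applied to the restricted problem in [2]. We prove each of these in the form needed.

### B. Our contributions

The results concern the linear receiver (3) under Assumption 1.

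1. We bound the oscillation of the value iterates by one argument that covers stable and unstable plants alike (Lemma 3). The Bellman equation and the main theorem of [1] follow (Proposition 1 and Theorem 1).
2. If the innovation contributes to the one-step cost, value iteration converges geometrically and the mismatch is ergodic (Proposition 2 and Theorem 2). These results are not needed for Theorem 1.
3. We disprove the quadratic-threshold statement [1, Theorem 3] (Theorem 3 and Section IV).

The truncated computation of [1, Proposition 2] is neither used nor studied.

### C. Outlines

Section II fixes the model and Section III contains the results. Section IV treats the example of [1], and Section V concludes. The Appendix proves the Gaussian inequality.

**Notations:** For a bounded Borel function $f$, write $\|f\|=\sup|f|$ and $\operatorname{sp}f=\sup f-\inf f$. The total variation norm is $\|\cdot\|_{tv}$, normalized so that $|\int f\,d\nu|\le\|f\|\,\|\nu\|_{tv}$. We write $x^+=\max\{x,0\}$. A matrix is Schur if its spectral radius is less than one.

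## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $(A,B)$ controllable and $(A,C)$ observable. The vectors $x_0\sim\mathcal N(\bar x_0,R_0)$, $w_k\sim\mathcal N(0,W)$ and $v_k\sim\mathcal N(0,V)$ are mutually independent.

### B. Network model

*1) Local sender.* The sensor knows $\mathcal I^s_k=\{y_{0:k},u_{0:k-1},\delta_{0:k-1}\}$ and computes $\hat x^s_k=\mathbf E[x_k\mid\mathcal I^s_k]$. It sends this estimate when $\delta_k=1$ and is silent when $\delta_k=0$. The set $\Gamma$ consists of all laws that choose $\delta_k$ as a measurable function of $\mathcal I_k^s$. They need not be stationary or symmetric.

We use the standard properties of the Kalman filter [11]. The error $x_k-\hat x_k^s$ is centered and independent of $\mathcal I^s_k$, and its covariance $P_k^s$ does not depend on the policy. Moreover,
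$$\hat x^s_{k+1}=A\hat x^s_k+Bu_k+\xi_k, \tag{2}$$
where the innovation $\xi_k\sim\mathcal N(0,\Xi_k)$ is independent of $\mathcal I^s_k$, and $\Xi_k=AP^s_kA^\top+W-P^s_{k+1}$.

**Assumption 1.** The covariances $P^s_k$ converge to a limit $P^s$. With $\Xi=AP^sA^\top+W-P^s$, either $\Xi\succ0$, or $\Xi_k=\Xi$ for all $k$.

The first alternative is the setting of [1], whose theorem is stated in terms of $P^s$ and the density of $\mu:=\mathcal N(0,\Xi)$. Under either alternative,
$$r_k:=\|\mathcal N(0,\Xi_k)-\mu\|_{tv}\to0 .$$
In the first case this holds because the densities converge. From now on, $\xi$ denotes a vector with law $\mu$.

*2) Remote receiver.* Packets arrive after one step. The receiver's information $\mathcal I_k^c$ consists of the decisions, packets and inputs from times before $k$. With the mismatch $e_k=\hat x^s_k-\hat x^c_k$, its estimator and controller are
$$\hat x^c_{k+1}=A\hat x^c_k+Bu_k+\delta_kAe_k,\qquad \hat x_0^c=\bar x_0,\qquad u_k=-L\hat x^c_k. \tag{3}$$
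Subtracting (3) from (2) gives
$$e_{k+1}=(1-\delta_k)Ae_k+\xi_k. \tag{4}$$

In [1] the remote estimate is introduced as a conditional mean and then reduced to this linear recursion by a symmetry argument. We take (3) as the definition and prove that it is the conditional mean under the optimal law. Remark 1 discusses other receivers.

### C. Problem statement

Let $Q\succeq0$ and $R\succ0$, with $(A,Q^{1/2})$ detectable. Let $\theta>0$ be the price of a packet. We minimize over $\gamma\in\Gamma$ the cost
$$\Psi(\gamma)=\limsup_{T\to\infty}\frac{\mathcal C_T}{T},\qquad \mathcal C_T=\mathbf E\sum_{k=0}^{T}\big(x_k^\top Qx_k+u_k^\top Ru_k+\theta\delta_k\big). \tag{5}$$
This is the cost of [1] whenever the limits used there exist.

Let $S\succeq0$ be the stabilizing solution of $S=Q+A^\top SA-\Sigma$, where
$$L=(R+B^\top SB)^{-1}B^\top SA,\qquad \Sigma=L^\top(R+B^\top SB)L .$$
Thus $A-BL$ is Schur. Define
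$$q(e)=e^\top A^\top\Sigma Ae,\qquad g(e,\delta)=\theta\delta+(1-\delta)q(e),$$
$$\kappa=\operatorname{tr}(SW+A^\top\Sigma AP^s+\Sigma W).$$

## III. Main results

The first lemma reduces (5) to a problem about the mismatch.

**Lemma 1.** Let Assumption 1 hold.

(a) Uniformly in $\gamma\in\Gamma$,
$$\mathcal C_T+\mathbf E[x_{T+1}^\top Sx_{T+1}]=T\kappa+\sum_{k<T}\mathbf E\,g(e_k,\delta_k)+o(T). \tag{6}$$

(b) If $\mathcal C_T=O(T)$, then $\mathbf E|x_{T+1}|^2$ is bounded along a subsequence.

(c) If $\sup_k\mathbf E\,g(e_k,\delta_k)<\infty$, then $\sup_k\mathbf E|x_k|^2<\infty$.

*Proof.* Put $\hat e_k=x_k-\hat x_k^c$. Since $u_k+Lx_k=L\hat e_k$, the Riccati equation gives
$$\mathbf E\big[x_k^\top Qx_k+u_k^\top Ru_k+x_{k+1}^\top Sx_{k+1}-x_k^\top Sx_k\big]=\operatorname{tr}(SW)+\mathbf E[\hat e_k^\top\Sigma\hat e_k].$$
The three terms in $\hat e_{k+1}=(1-\delta_k)Ae_k+A(x_k-\hat x^s_k)+w_k$ are uncorrelated, so
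$$\mathbf E[\hat e_{k+1}^\top\Sigma\hat e_{k+1}]=\mathbf E[(1-\delta_k)q(e_k)]+\operatorname{tr}(A^\top\Sigma AP_k^s+\Sigma W). \tag{7}$$
Summing over $k$ proves (a).

For (b), choose $F$ such that $A-FQ^{1/2}$ is Schur. Then $x_k$ is the state of this stable system driven by $FQ^{1/2}x_k+Bu_k+w_k$. The second moments of this input sum to $O(T)$ over $k\le T$. Hence $\sum_{k\le T}\mathbf E|x_k|^2=O(T)$, which implies (b).

For (c), equation (7) bounds $\mathbf E|L\hat e_k|^2$, and $x_{k+1}=(A-BL)x_k+BL\hat e_k+w_k$. ∎

We also need the fact that shifting a centered Gaussian vector makes its norm stochastically larger. The proof is in the Appendix.

**Lemma 2.** Let $Z$ be a centered Gaussian vector, possibly degenerate, and let $a$ be a fixed vector. For every bounded nondecreasing $\varphi$,
$$\mathbf E\,\varphi(|Z+a|^2)\ge\mathbf E\,\varphi(|Z|^2).$$

### A. Average-cost MDP

In this subsection and the next, the $\xi_k$ in (4) are i.i.d. with law $\mu$. On bounded Borel functions, define the Bellman operator
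$$\mathcal Tf(e)=\min\big\{\theta+\mathbf Ef(\xi),\ q(e)+\mathbf Ef(Ae+\xi)\big\}.$$
It is monotone, commutes with the addition of constants, and maps even functions to even functions.

By backward induction, $J_t:=\mathcal T^t0$ is the least expected cost of $t$ stages over all causal policies. In particular, $0\le J_t\le J_{t+1}\le(t+1)\theta$. Put $a_t=\inf J_t$ and $b_t=\sup J_t$. Applying $\mathcal T^s$ to $a_t\le J_t\le b_t$ gives
$$a_t+J_s\le J_{t+s}\le b_t+J_s. \tag{8}$$

The next lemma is the core of the proof. Over a long enough block, permanent silence is strictly worse than some other policy. This prevents the minimum of $J_t$ from falling far behind its maximum.

**Lemma 3.** There is a constant $D<\infty$ such that $\operatorname{sp}J_t\le D$ for all $t$.

*Proof.* Let $X_N(e)=\sum_{k<N}q(z_k)$, where $z_0=e$ and $z_{k+1}=Az_k+\xi_k$. This is the cost of $N$ silent stages. With $H_l(x)=\sum_{k<l}q(A^kx)$, independence gives
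$$\mathbf EX_N(0)=\sum_{l=1}^{N-1}\mathbf EH_l(\xi).$$

*Step 1: a policy that beats silence.* Take $\delta_0=1$. For $0\le i\le N-2$, take $\delta_{i+1}=1$ exactly when $H_{N-1-i}(\xi_i)>\theta$. In words, transmit when the latest innovation alone would cost more than a packet. Whatever $e_0$ is,
$$(1-\delta_k)e_k=\sum_{i<k}\chi_{ik}A^{k-1-i}\xi_i,\qquad \chi_{ik}=\prod_{s=i+1}^k(1-\delta_s).$$
Changing the sign of any one $\xi_i$ changes no decision. The cross terms in $q$ therefore have mean zero. Since $\chi_{ik}\le1-\delta_{i+1}$,
$$\sum_{k<N}\mathbf E[(1-\delta_k)q(e_k)]\le\sum_{i=0}^{N-2}\mathbf E[(1-\delta_{i+1})H_{N-1-i}(\xi_i)].$$
Adding the price of the packets, we obtain
$$b_N\le\theta+\sum_{l=1}^{N-1}\mathbf E\min\{\theta,H_l(\xi)\}=\theta+\mathbf EX_N(0)-\sum_{l=1}^{N-1}\mathbf E(H_l(\xi)-\theta)^+. \tag{9}$$

If every $H_l(\xi)$ vanishes almost surely, then $b_N\le\theta$ for all $N$, and $D=\theta$ works. Otherwise some $H_l(\xi)$ is a nonzero Gaussian quadratic form, and so exceeds $\theta$ with positive probability. Since $H_l$ increases with $l$, the last sum in (9) tends to infinity with $N$.

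Fix $N$ with $b_N<\mathbf EX_N(0)$, and write $X=X_N(0)$. By monotone convergence we can fix $D$ such that
$$b_N\le\mathbf E\min\{X,D\}. \tag{10}$$

*Step 2: a recursion for the oscillation.* Let $d_t=b_t-a_t$. Run an optimal policy for $t+N$ stages, starting from $e$.

- If it first transmits at a time $\tau<N$, its expected cost from that time on is $\theta+\mathbf EJ_{t+N-\tau-1}(\xi)$. This is at least $\theta+\mathbf EJ_t(\xi)\ge b_{t+1}\ge b_t$.
- If it is silent for $N$ stages, it pays $X_N(e)$, and its remaining expected cost is at least $a_t$.

Therefore
$$J_{t+N}(e)\ge a_t+\mathbf E\min\{X_N(e),d_t\}\ge a_t+\mathbf E\min\{X,d_t\}.$$
The last step is Lemma 2, applied to the stacked vector $(\Sigma^{1/2}Az_k)_{k<N}$, in which $e$ affects only the mean. By (8), $b_{t+N}\le b_t+b_N$. Subtracting gives
$$d_{t+N}\le b_N+\mathbf E(d_t-X)^+ .$$
If $d_t\le D$, the right side is at most $b_N+D-\mathbf E\min\{X,D\}$, which is at most $D$ by (10). For $t<N$ we have $d_t\le b_N\le D$. Induction completes the proof. ∎

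**Proposition 1.** There are a constant $j^*$ and a bounded even Borel function $h$ with $h(0)=0$ such that
$$j^*+h=\mathcal Th. \tag{11}$$
Moreover, $j^*=\mathbf Eh(\xi)$. If $\Xi\succ0$, then $h$ is continuous.

*Proof.* Let $j^*=\inf_{s\ge1}b_s/s$. By (8), $sa_t\le a_{st}\le b_{st}\le tb_s$, so $a_t\le tj^*\le b_t$. Lemma 3 then gives $\|J_t-tj^*\|\le D$.

Put $u=\limsup_t(J_t-tj^*)$, so that $\|u\|\le D$. Fatou's lemma, applied to each branch of $J_{t+1}=\mathcal TJ_t$, gives $j^*+u\le\mathcal Tu$. The functions $\mathcal T^tu-tj^*$ therefore increase with $t$. They are bounded above by $J_t+D-tj^*\le2D$. Their limit is even and, by bounded convergence, solves (11). Subtract its value at $0$ to obtain $h$.

At $e=0$, equation (11) reads $j^*=\mathbf Eh(\xi)$. If $\Xi\succ0$, convolution with the Gaussian density makes $e\mapsto\mathbf Eh(Ae+\xi)$ continuous, and so $h$ is continuous by (11). ∎

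### B. Computing $(j^*,h)$

Suppose that the innovation contributes to the one-step cost, that is,
$$\mathbf Eq(\xi)=\operatorname{tr}(A^\top\Sigma A\Xi)>0. \tag{12}$$
When $\Xi\succ0$, this excludes only the case $q\equiv0$, in which $J_t$, $j^*$ and $h$ all vanish.

**Proposition 2.** Under (12), there is an $\varepsilon>0$ such that, for all $t$,
$$\max\big\{\|J_t-J_t(0)-h\|,\ \|J_{t+1}-J_t-j^*\|\big\}\le(1-\varepsilon)^{\lfloor t/2\rfloor}\operatorname{sp}h .$$
The pair $(j^*,h)$ is the only solution of (11) with $h$ bounded and $h(0)=0$.

*Proof.* Let $M=\max\{D,\operatorname{sp}h\}$ and $\varepsilon=\mathbf P(q(\xi)>\theta+M)$. By (12), $\varepsilon>0$. Call an action *greedy for $f$* if it attains the minimum in $\mathcal Tf$. If $\operatorname{sp}f\le M$ and $q(e)>\theta+M$, only transmission is greedy.

For any $e_0$ and $\delta_0$, Lemma 2 gives $\mathbf P(q(e_1)>\theta+M)\ge\varepsilon$. If $\delta_1$ is greedy for a function of span at most $M$, then $e_2=\xi_1$ on this event. Hence
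$$\mathbf P(e_2\in\cdot\,)\ge\varepsilon\mu(\cdot). \tag{13}$$

Let $f$ and $f'$ have span at most $M$. Choose $\delta_0$ greedy for $\mathcal Tf'$ and $\delta_1$ greedy for $f'$. Then
$$(\mathcal T^2f-\mathcal T^2f')(e_0)\le\mathbf E(f-f')(e_2)\le\varepsilon\,\mathbf E(f-f')(\xi)+(1-\varepsilon)\sup(f-f').$$
Take the supremum over $e_0$, exchange $f$ and $f'$, and add the two inequalities. This gives
$$\operatorname{sp}(\mathcal T^2f-\mathcal T^2f')\le(1-\varepsilon)\operatorname{sp}(f-f').$$

Apply this with $f=J_t$ and $f'=h$. The values of $\mathcal TJ_t-\mathcal Th$ lie between the infimum and supremum of $J_t-h$, so $\operatorname{sp}(J_1-h)\le\operatorname{sp}h$. Thus $\operatorname{sp}(J_t-h)\le(1-\varepsilon)^{\lfloor t/2\rfloor}\operatorname{sp}h$.

This span bounds both norms in the statement. Indeed, $J_t-J_t(0)-h$ vanishes at $0$, and $J_{t+1}-J_t-j^*=(\mathcal TJ_t-\mathcal Th)-(J_t-h)$. The argument applies to every bounded solution with $h(0)=0$, which proves uniqueness. ∎

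### C. Optimal stationary scheduling

We return to the system (1)–(3), including the transient of the filter. With $h$ from Proposition 1, the VoI is the silent branch of (11) minus the transmitting branch:
$$\operatorname{VoI}(e)=e^\top A^\top\Sigma Ae+\mathbf Eh(Ae+\xi)-\theta-\mathbf Eh(\xi). \tag{14}$$

**Theorem 1.** Let Assumption 1 hold, and let the receiver be (3). The deterministic, stationary and even law
$$\delta_k=\gamma^*(e_k)=\begin{cases}1&\text{if }\operatorname{VoI}(e_k)\ge0,\\0&\text{otherwise}\end{cases} \tag{15}$$
minimizes $\Psi$ over $\Gamma$. Under this law, $\mathcal C_T/T$ converges to
$$\Psi_\infty=\operatorname{tr}(SW+A^\top\Sigma AP^s+\Sigma W)+\mathbf Eh(\xi).$$
In addition, under this law $\sup_k\mathbf E|x_k|^2<\infty$ and $\hat x^c_k=\mathbf E[x_k\mid\mathcal I^c_k]$.

*Proof.* Let $\rho(e,\delta)=|\operatorname{VoI}(e)|\,\mathbf 1\{\delta\ne\gamma^*(e)\}$. For both actions, (11) says that
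$$g(e,\delta)+\mathbf Eh\big((1-\delta)Ae+\xi\big)=j^*+h(e)+\rho(e,\delta).$$
Evaluate this at $(e_k,\delta_k)$ under any $\gamma\in\Gamma$ and take expectations. Replacing $\xi$ by $\xi_k$ causes an error of at most $\|h\|r_k$. The terms in $h$ then telescope. Since $h$ is bounded and $r_k\to0$, equation (6) becomes, uniformly in $\gamma$,
$$\mathcal C_T+\mathbf E[x_{T+1}^\top Sx_{T+1}]=T\Psi_\infty+\sum_{k<T}\mathbf E\rho(e_k,\delta_k)+o(T). \tag{16}$$

If $\Psi(\gamma)<\infty$, Lemma 1(b) bounds the terminal term along a subsequence. Hence every $\gamma\in\Gamma$ satisfies
$$\Psi(\gamma)\ge\Psi_\infty+\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\rho(e_k,\delta_k)\ge\Psi_\infty. \tag{17}$$
Under $\gamma^*$ we have $\rho=0$, and (14) gives $g\le\theta+\operatorname{sp}h$. Lemma 1(c) then bounds $\mathbf E|x_k|^2$, and (16) gives $\mathcal C_T/T\to\Psi_\infty$. This proves optimality.

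It remains to identify $\hat x_k^c$. The law $\gamma^*$ is even because $h$ is even and $\mu$ is symmetric. On the event that the last transmission before $k$ took place at time $s$, reverse the signs of $\xi_s,\dots,\xi_{k-1}$. On the event that there was none, reverse $e_0,\xi_0,\dots,\xi_{k-1}$.

Each reversal preserves the joint law of these independent centered Gaussian vectors. It leaves all decisions, packets and inputs before time $k$ unchanged, and it sends $e_k$ to $-e_k$. Thus $\mathbf E[e_k\mid\mathcal I_k^c]=0$. By the tower property, $\mathbf E[x_k\mid\mathcal I_k^c]=\mathbf E[\hat x_k^s\mid\mathcal I_k^c]=\hat x_k^c$. ∎

**Remark 1.** To compare with other receivers, [1] appeals to finite-horizon joint optimality. The same appeal is available here. For $W,V\succ0$, [4, Theorem 1] states that the finite-horizon LQG and transmission cost is minimized, over all causal scheduler–controller pairs, by a pair whose controller applies the Riccati gains to the linear estimate in (3).

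With terminal weight $S$, those gains equal $L$. By that theorem and the uniformity in (16), the left side of (16) is at least $T\Psi_\infty-o(T)$ for every pair. The proof of Lemma 1(b) applies to any controller, so no pair has average cost below $\Psi_\infty$. We do not reprove the theorem of [4], and nothing outside this remark depends on it.

**Theorem 2.** Under Assumption 1, condition (12) and the law $\gamma^*$, the distribution of $e_k$ converges in total variation to a limit $\pi$ that does not depend on the distribution of $e_0$. In particular, the communication and regulation averages converge separately.

*Proof.* The law $\gamma^*$ is greedy for $h$. By (13), its transition kernel with noise $\mu$ contracts total variation distances by the factor $1-\varepsilon$ in two steps. It therefore has a unique invariant probability $\pi$.

The distance $\Delta_k$ between $\pi$ and the distribution of $e_k$ satisfies $\Delta_{k+2}\le(1-\varepsilon)\Delta_k+r_k+r_{k+1}$. Hence $\Delta_k\to0$, and $\mathbf E\delta_k$ converges. The regulation average then converges by Theorem 1. ∎

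If instead $q\equiv0$, then $\gamma^*$ never transmits and $LA=0$. In that case $A^{k+1}=(A-BL)^kA$, so $A$ is Schur and (4) is a stable linear system.

### D. Threshold and quadratic structure

Put $f=\theta-h$. Equations (11) and (14) give
$$f=(-\operatorname{VoI})^+,\qquad \operatorname{VoI}(e)=q(e)-j^*-\mathbf Ef(Ae+\xi). \tag{18}$$
So $\gamma^*$ is silent when $q(e)<j^*$ and transmits when $q(e)\ge j^*+\|f\|$.

Theorem 3 of [1] asserts more: for diagonalizable $A$, the optimal law is
$$\gamma_\eta(e)=\mathbf 1\{q(e)\ge\eta\}$$
for some $\eta>0$. Its proof treats the expectation in (18) as constant along the triggering boundary. The following result shows that this can fail.

**Theorem 3.** Let Assumption 1 hold with $\Xi\succ0$. Suppose that some vector $v$ satisfies $q(v)=0<q(Av)$. Then $\Psi(\gamma_\eta)>\Psi_\infty$ for every $\eta>0$.

*Proof.* Write $\rho_\eta(e)=\rho(e,\gamma_\eta(e))$. We first show that $\mathbf E\rho_\eta(\xi)>0$. Suppose not. The VoI is continuous and $\mu$ has full support, so $\operatorname{VoI}\le0$ on $\{q<\eta\}$ and $\operatorname{VoI}\ge0$ on $\{q>\eta\}$. Consequently $\operatorname{VoI}=0$ on $\{q=\eta\}$, and $f=0$ on $\{q>\eta\}$.

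Choose $e$ with $q(e)=\eta$. Since $q$ is positive semidefinite and $q(v)=0$, we have $q(e+sv)=\eta$ for all real $s$. By (18),
$$\eta-j^*=\mathbf Ef(Ae+sAv+\xi)\qquad\text{for all }s.$$
The right side is positive, because $f$ is continuous and nonnegative with $f(0)=\theta$. But it tends to zero as $s\to\infty$ by bounded convergence, since $q(Ae+sAv+\xi)\to\infty$. This is a contradiction.

Under $\gamma_\eta$, Lemma 2 gives $\mathbf P(\delta_k=1)\ge\mathbf P(q(\xi_{k-1})\ge\eta)$ for $k\ge1$. A transmission at time $k$ makes $e_{k+1}=\xi_k$. Therefore
$$\mathbf E\rho_\eta(e_{k+1})\ge\mathbf P(q(\xi_{k-1})\ge\eta)\;\mathbf E\min\{1,\rho_\eta(\xi_k)\}.$$
The right side has a positive limit because $r_k\to0$. Now apply (17). ∎

**Remark 2.** For $n=1$, $\Xi>0$ and $q\not\equiv0$, the threshold form does hold, in line with [5], [6]. The scalar fact in the Appendix shows that $\mathcal T$ preserves even functions that are nondecreasing in $|e|$. By Proposition 2, $h$ is such a function. Hence the VoI is continuous and strictly increasing in $|e|$, with $\operatorname{VoI}(0)=-\theta$ and $\operatorname{VoI}\ge q-\theta$. Thus $\gamma^*=\gamma_\eta$ for some $\eta\in(0,\theta]$.

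## IV. Example

The plant simulated in [1] has
$$A=\operatorname{diag}\{1.3,-1.1\},\quad B=[0.1\ \ 0.1]^\top,\quad C=Q=I,\quad W=V=10^{-3}I.$$
It has a single input, and we allow any scalar $R>0$ and any $\theta>0$. The filter covariance converges. With $G=AP^sA^\top+W\succ0$, we have $\Xi=G(G+V)^{-1}G\succ0$. Assumption 1 therefore holds.

Both entries of $L$ are nonzero, since otherwise $A-BL$ would retain an unstable eigenvalue of $A$. The rows $LA$ and $LA^2$ are then linearly independent. As $q(e)$ is a positive multiple of $(LAe)^2$, any nonzero $v\in\ker LA$ satisfies $q(v)=0<q(Av)$. By Theorem 3, no law $\gamma_\eta$ with $\eta>0$ is optimal, although $A$ is diagonal.

The VoI is not quasi-convex in this example either. The set $\{\operatorname{VoI}<0\}$ is open and symmetric. By (18), $q$ is bounded on it and it contains the line $\mathbb Rv$. If it were convex, it would be a strip $\{q<\eta\}$, which Theorem 3 excludes.

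## V. Conclusion

For the linear receiver under Assumption 1, optimality of the stationary VoI law follows from a uniform bound on the oscillation of the value iterates. That bound needs only one comparison policy and a Gaussian shift inequality. Under (12), it also yields geometric convergence of value iteration and ergodicity of the mismatch. The optimal law is symmetric and lies between two quadratic threshold rules. In dimension two it can already be strictly better than every rule $\gamma_\eta$.

## VI. Appendix

*Proof of Lemma 2.* Let $Y$ be a centered scalar Gaussian variable. For each $r\ge0$, the probability $\mathbf P(|Y+c|\le r)$ is even in $c$ and nonincreasing in $|c|$. This is clear if $Y=0$. Otherwise its derivative in $c$ is $p(r+c)-p(r-c)$, where $p$ is the density of $Y$, and this is nonpositive for $c\ge0$. Thus $(Y+c)^2$ is stochastically at least as large as $Y^2$.

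An orthogonal change of coordinates makes the components $Z_i$ of $Z$ independent. In $|Z+a|^2=\sum_i(Z_i+a_i)^2$, replace the $a_i$ by zero one at a time, conditioning on the other components. No replacement increases the expectation of $\varphi$. ∎
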